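\documentclass[a4paper, 11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the error bound for the stochastic modified equation
of asynchronous stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An, Lu and Ying bounded the strong error between asynchronous stochastic gradient descent (ASGD)
and its stochastic modified equation (SME) by $K_T\Delta t/(1-\mu)$ on a time interval $[0,T]$,
where $\mu$ is the staleness parameter. We prove this theorem in a few lines, under the same
hypotheses and with an explicit constant. No discretization analysis is needed, because each of the
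two processes stays within a distance of that order from their common starting point. A second short
argument improves the bound by a factor $\sqrt{\Delta t}$, uniformly in $\mu$. In particular, one
can take $K_T=1$ when $\Delta t$ is small.
\end{abstract}

\section{Introduction}

This paper concerns the minimization of an average of loss functions,
\begin{equation}
  \min_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
by asynchronous stochastic gradient descent (ASGD). In this method several processors compute
gradients of randomly chosen $f_i$ without waiting for each other, so a gradient is usually out of
date by the time it is applied. For step size $\eta$ and geometric delays with parameter $\mu$, An,
Lu and Ying \cite{ALY} derived a stochastic modified equation, called {\bf SME-ASGD}, in which one
iteration takes time $\Delta t=\sqrt{\eta(1-\mu)}$. Their main theorem \cite[Theorem~3]{ALY} says
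that, up to time $T$, the expected distance between the algorithm and the equation is at most
$K_T\Delta t/(1-\mu)$. Our purpose is to give a simpler proof of it.

\subsection{Related Work}

Li, Tai and E \cite{LTE17,LTE19} developed stochastic modified equations as weak approximations of
stochastic gradient algorithms. For momentum methods, see also Kovachki and Stuart \cite{KS} and
Guillin et al.\ \cite{GWXY}. He et al.\ \cite{He} modeled ASGD with bounded delays by a stochastic
delay equation and estimated the error of that model. Zhu and Ying \cite{ZY} took SME-ASGD as their
starting point and studied its convergence to equilibrium.

The only earlier proof of the theorem that we know is the one in \cite{ALY}. It is an induction over
the time steps, which splits the error into seven terms and applies Gronwall's inequality at every
step. For the velocity variable it appeals to the global error bound of Euler's method. That appeal
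needs further justification, since the velocity equation is forced by the position whose error is
being estimated, and its friction coefficient is unbounded as $\eta\to0$ with $\mu$ fixed.

The tools we use are standard. We keep from \cite{ALY} the auxiliary velocity and its variation of
constants formula. Combining such a formula with Gronwall's inequality is the classical way to treat
large friction \cite{Nelson}, and the resulting bound on the velocity appears for the heavy-ball
equation with bounded gradients in \cite[Appendix~D.2]{OL}. Both \cite{ALY} and \cite{He} estimate
the discrete and continuous noises separately, as we do. In Section~4 we also interpolate the
iterates and control the accumulated noise by a maximal inequality, as is usual for numerical
schemes \cite{KP} and in stochastic approximation \cite{Benaim}.

\subsection{Our Contributions}

Our main observation is that the claimed error scale $\alpha=\Delta t/(1-\mu)$ is also the scale of
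the \emph{speed} of both processes. The algorithm makes steps of size $O(\eta)$ in time $\Delta t$,
and $\eta/\Delta t=\alpha$. The equation has friction $1/\alpha$, so a force of order one gives it a
velocity of order $\alpha$. The theorem then follows from the triangle inequality through the
starting point.

Section~2 sets up the model, and Section~3 contains the whole proof. It uses no induction over the
steps, no local truncation error, and no comparison of the discrete and continuous velocities.
Section~4, which is independent of that proof, compares the two paths directly and gains a factor
$\sqrt{\Delta t}$.

\section{Stochastic Modified Equations}

We recall the model of \cite{ALY}. Given an initial history $(x_l)_{l\le0}$, ASGD is the iteration
\begin{equation}\label{asgd}
  x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_{k-\tau_k}),\qquad k\ge0 .
\end{equation}

\begin{assump}\label{a1}
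The variables $\gamma_k,\tau_k$, $k\ge0$, are mutually independent. Each $\gamma_k$ is uniform on
$\{1,\dots,n\}$, and $\mathbb{P}(\tau_k=l)=(1-\mu)\mu^l$ for $l\ge0$, where $0<\mu<1$. Each
$\nabla f_i$ is Lipschitz, and $L$ denotes a Lipschitz constant of $\nabla f$.
\end{assump}

Throughout we write
\[
  h=\Delta t=\sqrt{\eta(1-\mu)},\qquad
  \alpha=\sqrt{\frac{\eta}{1-\mu}}=\frac{\Delta t}{1-\mu},\qquad\text{so that}\quad \eta=\alpha h .
\]
Define the discrete velocity and noise by
\begin{equation}\label{ydef}
  y_k=-\alpha\sum_{l=0}^\infty(1-\mu)\mu^l\,\nabla f(x_{k-l}),\qquad
  \xi_k=-\frac{y_k}{\alpha}-\nabla f_{\gamma_k}(x_{k-\tau_k}).
\end{equation}
Averaging over $(\gamma_k,\tau_k)$ shows that $\xi_k$ has mean zero given
$(\gamma_j,\tau_j)_{j<k}$. Let $\Sigma_k$ be its conditional covariance matrix. In this notation
\eqref{asgd} reads
\begin{equation}\label{xstep}
  x_{k+1}=x_k+hy_k+\eta\xi_k .
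\end{equation}

SME-ASGD is the system
\begin{equation}\label{sme}
  dY_t=-\Bigl(\frac{Y_t}{\alpha}+\nabla f(X_t)\Bigr)dt,\qquad
  dX_t=Y_t\,dt+dN_t,\qquad
  N_t=\alpha\sqrt h\int_0^t\sigma(s)\,dB_s .
\end{equation}
Here $B$ is a standard Brownian motion, and $\alpha\sqrt h=\eta^{3/4}/(1-\mu)^{1/4}$. The equation
and the algorithm have the same history before time zero. As in \cite{ALY}, this gives the initial
condition $X_0=x_0$, $Y_0=y_0$. The matrix $\Sigma(t)=\sigma(t)\sigma(t)^T$ starts from $\Sigma_0$
and solves
\begin{equation}\label{cov}
  \alpha\frac{d\Sigma}{dt}=-\Sigma+\frac1n\sum_{i=1}^n\nabla f_i\nabla f_i^T-\nabla f\nabla f^T
  +\frac1\mu\Bigl(\nabla f+\frac{Y_t}{\alpha}\Bigr)\Bigl(\nabla f+\frac{Y_t}{\alpha}\Bigr)^T,
\end{equation}
with the gradients evaluated at $X_t$. Our upper bounds do not use \eqref{cov}. They hold for every
continuous solution of \eqref{sme} with a progressively measurable $\sigma$ satisfying the next
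assumption, whatever the dependence between $B$ and the algorithm.

\begin{assump}\label{a2}
There are constants $c,G$, independent of $\eta$ and $\mu$, such that almost surely
\[
  \tr\Sigma(t)\le c^2\quad(t\ge0),\qquad \tr\Sigma_k\le c^2\quad(k\ge0),\qquad
  |\nabla f(x_k)|\le G\quad(k\in\mathbb{Z}).
\]
\end{assump}

This follows from the hypotheses of \cite{ALY}, which are bounded variance and bounded iterates.
Indeed, if $|x_k|\le R$ for all $k$, we may take $G=|\nabla f(0)|+LR$. Both variance bounds are used
in \cite{ALY}. The discrete one also follows from bounded iterates after enlarging $c$, because
$\tr\Sigma_k\le\max_i\sup_{|x|\le R}|\nabla f_i(x)|^2$. We measure $\sigma$ in the Frobenius norm;
for a bound given in the operator norm, replace $c$ by $c\sqrt d$.

Besides the It\^o isometry, we need two textbook inequalities. \emph{Gronwall's inequality} says
that if $u\ge0$ is bounded and measurable and $u(t)\le A+b\int_0^tu(s)\,ds$ on $[0,T]$, with
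$A,b\ge0$, then $u\le Ae^{bT}$ on $[0,T]$. \emph{Doob's inequality} gives
$\E\sup_{t\le T}|Z_t|\le2(\E|Z_T|^2)^{1/2}$ for a square integrable martingale $Z$ in $\R^d$ that
has continuous paths or a discrete time parameter.

\section{Approximation error of the stochastic modified equation}

Here is the theorem of An, Lu and Ying, with an explicit constant and no smallness condition on
$\Delta t$.

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, for all $T>0$, $\eta>0$ and $\mu\in(0,1)$,
\begin{equation}\label{bound}
  \sup_{k\Delta t\le T}\E|X_{k\Delta t}-x_k|\le K_T\,\frac{\Delta t}{1-\mu},
\end{equation}
where $K_T=(2G+3c)\,T e^{LT^2}$.
\end{theorem}

The constant does not depend on $\eta$ or $\mu$. Like the constant produced by the proof in
\cite{ALY}, it involves the fixed bounds in the hypotheses. Section~4 removes even this dependence
when $\Delta t$ is small.

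\begin{proof}
We may assume $h\le T$, since otherwise only $k=0$ occurs. We bound the distance of each process
from $x_0$.

By \eqref{ydef} we have $|y_k|\le\alpha G$, and $\E|\xi_k|\le c$ by the Cauchy--Schwarz inequality.
Summing \eqref{xstep} gives, for $kh\le T$,
\begin{equation}\label{disc}
  \E|x_k-x_0|\le k\eta\,(G+c)\le\alpha T(G+c).
\end{equation}

For the equation, variation of constants and $|\nabla f(X_s)|\le G+L|X_s-x_0|$ give
\[
  |Y_t|=\Bigl|e^{-t/\alpha}y_0-\int_0^te^{-(t-s)/\alpha}\nabla f(X_s)\,ds\Bigr|
  \le\alpha G+L\int_0^t|X_s-x_0|\,ds ,
\]
because $\alpha e^{-t/\alpha}+\int_0^te^{-(t-s)/\alpha}ds=\alpha$. Insert this into
$X_t-x_0=\int_0^tY_s\,ds+N_t$ and put $N^*=\sup_{t\le T}|N_t|$. Then
\[
  |X_t-x_0|\le\alpha TG+N^*+LT\int_0^t|X_s-x_0|\,ds,\qquad t\le T .
\]
Doob's inequality and the It\^o isometry give $\E N^*\le2c\alpha\sqrt{hT}\le2c\alpha T$. Applying
Gronwall's inequality to each continuous path and then taking expectations, we get
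\begin{equation}\label{cont}
  \E|X_t-x_0|\le\alpha T(G+2c)\,e^{LT^2},\qquad t\le T .
\end{equation}
Since $\alpha=\Delta t/(1-\mu)$, adding \eqref{disc} and \eqref{cont} proves \eqref{bound}.
\end{proof}

The proof also shows the limits of \eqref{bound}. By \eqref{disc}, the same bound holds with $X$
replaced by the constant path $x_0$. Moreover, when $\eta$ is comparable to $1-\mu$, so that the
algorithm can travel a distance of order one by time $T$, the right side of \eqref{bound} does not
tend to zero with $\Delta t$. The next section shows that the actual error does.

\section{A sharper approximation error}

\begin{theorem}\label{sharp}
Under Assumptions \ref{a1} and \ref{a2}, for all $T>0$, $\eta>0$ and $\mu\in(0,1)$,
\begin{equation}\label{bound2}
  \E\max_{k\Delta t\le T}|X_{k\Delta t}-x_k|
  \le(3G+4c)\,e^{LT\min(\alpha,T)}\,\sqrt{T\Delta t}\;\frac{\Delta t}{1-\mu}.
\end{equation}
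In particular, \eqref{bound} holds with $K_T=1$ as soon as $(3G+4c)^2\,Te^{2LT^2}\Delta t\le1$.
\end{theorem}

The idea is to estimate the time integral of the velocity error. This integral solves a first order
equation in which the friction only helps.

\begin{proof}
The right side of \eqref{bound2} is nondecreasing in $T$, and the left side vanishes for $T<h$. So
we may assume $T=mh$ with an integer $m\ge1$. For $kh<t\le(k+1)h$ put $\bar x_t=x_{k+1}$ and
$\bar y_t=y_k$, and let $\bar x_0=x_0$. Define
\[
  u_t=|X_t-\bar x_t|,\qquad w_t=\int_0^t(Y_s-\bar y_s)\,ds,\qquad M_k=\eta\sum_{j=0}^{k-1}\xi_j,
\]
and let $M^*=\max_{k\le m}|M_k|$ and $N^*=\sup_{t\le T}|N_t|$. For $kh<t\le(k+1)h\le T$, equations
\eqref{xstep} and \eqref{sme} give $X_t-\bar x_t=w_t+N_t-M_{k+1}-((k+1)h-t)\,y_k$. As
$|y_k|\le\alpha G$,
\begin{equation}\label{uw}
  u_t\le|w_t|+N^*+M^*+G\eta .
\end{equation}

By \eqref{ydef}, $y_{k+1}=y_k-h\,(y_k/\alpha+\nabla f(x_{k+1}))$. Hence the function
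\[
  \hat y_t=y_0-\int_0^t\Bigl(\frac{\bar y_s}{\alpha}+\nabla f(\bar x_s)\Bigr)ds
\]
equals $y_k$ at $t=kh$. Its integrand is bounded by $2G$, so $|\hat y_t-\bar y_t|\le2Gh$.
Subtracting $\hat y_t$ from $Y_t=y_0-\int_0^t(Y_s/\alpha+\nabla f(X_s))\,ds$, we find that, away
from the grid points,
\[
  \Bigl|w_t'+\frac{w_t}{\alpha}\Bigr|
  =\Bigl|\hat y_t-\bar y_t-\int_0^t\bigl(\nabla f(X_s)-\nabla f(\bar x_s)\bigr)ds\Bigr|
  \le2Gh+L\int_0^tu_s\,ds .
\]
The last expression is nondecreasing in $t$. Also
$w_t=\int_0^te^{-(t-s)/\alpha}(w_s'+w_s/\alpha)\,ds$, and the kernel has integral at most
$\min(\alpha,T)$. Thus $|w_t|\le2G\eta+L\min(\alpha,T)\int_0^tu_s\,ds$. Substituting into \eqref{uw}
and applying Gronwall's inequality to each path yields
\[
  \sup_{t\le T}u_t\le(3G\eta+N^*+M^*)\,e^{LT\min(\alpha,T)} .
\]
Finally, $\E|N_T|^2\le c^2\alpha^2hT$ by the It\^o isometry, and
$\E|M_m|^2\le c^2\eta^2m=c^2\alpha^2hT$ by orthogonality of martingale increments. Doob's inequality
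gives $\E(N^*+M^*)\le4c\alpha\sqrt{hT}$. Since $\eta=\alpha h\le\alpha\sqrt{hT}$ and
$u_{kh}=|X_{kh}-x_k|$, this proves \eqref{bound2}.
\end{proof}

We close with two remarks. (i) Taking $T=m\Delta t$ in \eqref{bound2} bounds the error over the
first $m$ iterations by $(3G+4c)\,\eta\sqrt m\,e^{L\eta m}$. The error is therefore $O(\sqrt\eta)$
over $O(1/\eta)$ iterations, uniformly in $\mu$.

(ii) The order in \eqref{bound2} cannot be improved without a condition on the coupling between $B$
and the algorithm. Take $d=1$, $n=2$, $f_1(x)=x$, $f_2(x)=-x$ and zero history, and let $B$ be
independent of the algorithm. Then $Y_t=y_k=0$, $\xi_k=\pm1$, and $\Sigma(t)=1$ by \eqref{cov}, so
Assumption~\ref{a2} holds with $G=0$ and $c=1$. For $T=m\Delta t$, the variable $x_m$ is centered
and independent of $X_T=\alpha\sqrt h\,B_T$. Jensen's inequality gives
\[
  \E|X_T-x_m|\ge\E|X_T|=\sqrt{\frac{2T\Delta t}{\pi}}\;\frac{\Delta t}{1-\mu}.
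\]

\section{Conclusion}

The error bound of \cite{ALY} follows from separate bounds on how far ASGD and SME-ASGD move by time
$T$. A direct comparison of the two paths takes only a little longer and gives a bound smaller by a
factor $\sqrt{\Delta t}$, which is the best order valid for all couplings. Both arguments apply
Gronwall's inequality once, hold for every step size and staleness parameter, and need no convexity.

\begin{thebibliography}{10}

\bibitem{ALY}
J.~An, J.~Lu, and L.~Ying.
\newblock Stochastic modified equations for the asynchronous stochastic gradient descent, 2018.
\newblock arXiv:1805.08244.

\bibitem{Benaim}
M.~Bena\"{\i}m.
\newblock Dynamics of stochastic approximation algorithms.
\newblock In {\em S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics 1709, pages
1--68. Springer, 1999.

\bibitem{GWXY}
A.~Guillin, Y.~Wang, L.~Xu, and H.~Yang.
\newblock Error estimates between SGD with momentum and underdamped Langevin diffusion, 2024.
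\newblock arXiv:2410.17297.

\bibitem{He}
L.~He, Q.~Meng, W.~Chen, Z.-M. Ma, and T.-Y. Liu.
\newblock Differential equations for modeling asynchronous algorithms.
\newblock In {\em International Joint Conference on Artificial Intelligence}, pages 2220--2226,
2018.

\bibitem{KP}
P.E. Kloeden and E.~Platen.
\newblock {\em Numerical Solution of Stochastic Differential Equations}.
\newblock Springer, 1992.

\bibitem{KS}
N.B. Kovachki and A.M. Stuart.
\newblock Continuous time analysis of momentum methods, 2019.
\newblock arXiv:1906.04285.

\bibitem{LTE17}
Q.~Li, C.~Tai, and W.~E.
\newblock Stochastic modified equations and adaptive stochastic gradient algorithms.
\newblock In {\em International Conference on Machine Learning}, pages 2101--2110, 2017.

\bibitem{LTE19}
Q.~Li, C.~Tai, and W.~E.
\newblock Stochastic modified equations and dynamics of stochastic gradient algorithms I:
Mathematical foundations.
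\newblock {\em Journal of Machine Learning Research}, 20(40):1--47, 2019.

\bibitem{Nelson}
E.~Nelson.
\newblock {\em Dynamical Theories of Brownian Motion}.
\newblock Princeton University Press, 1967.

\bibitem{OL}
A.~Orvieto and A.~Lucchi.
\newblock Shadowing properties of optimization algorithms, 2019.
\newblock arXiv:1911.05206.

\bibitem{ZY}
Y.~Zhu and L.~Ying.
\newblock A sharp convergence rate for the asynchronous stochastic gradient descent, 2020.
\newblock arXiv:2001.09126.

\end{thebibliography}

\end{document}
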